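# A Black-Box Proof of the Bi-metric Theorem for Similarity Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Silwal and Indyk showed that a nearest neighbor index built with a cheap proxy metric can answer $(1+\varepsilon)$-approximate queries under an expensive metric, provided the two agree up to a bounded factor. Their proof treats DiskANN and Cover Tree separately and depends on how each is constructed. We give one short proof for both, and for every other deterministic data structure that works in general metrics. It uses the expensive distance to the query as an extra coordinate. This changes no distance between data points, so the unmodified index can be asked for the point where that coordinate is smallest. The proof needs only the triangle inequality and a linear recurrence. It recovers the original bounds and improves the one for Cover Tree.

## 1 Introduction

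In similarity search, one preprocesses a dataset so that an item close to a given query can be found quickly. Often the distance of interest $D$ is costly, while a rougher distance $d$ is cheap. The *bi-metric framework* of Xu, Silwal and Indyk [14] models this situation. The index must be built from $d$ alone. A query may use both metrics and is charged for its calls to $D$.

Suppose that $d\le D\le C\cdot d$. The nearest neighbor under $d$ may be off by a factor of $C$ under $D$. The main theorem of [14] says that DiskANN [13] and Cover Tree [2] can nevertheless reach a factor of $1+\varepsilon$, at roughly the cost of a single-metric search with accuracy $\varepsilon/C$. Its proof has two parts:

1. For DiskANN, the reachability property of the graph is transferred from $d$ to $D$. The analysis of greedy search from [7] is then applied under $D$.
2. For Cover Tree, the construction is changed and the analysis is redone. This takes a bound on distances to descendants, a correctness argument, and a packing count in two regimes.

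The authors view this use of the internals as essential, because a black box for $d$ answers the query only within a factor of $C$.

**Our results** We show that a black box suffices if it is also asked *other* queries.

**Theorem 1.1** (Summary, see Theorem 3.1 and Corollary 3.3). *Let $\mathtt{Alg}$ be DiskANN, Cover Tree, or any other metric data structure (Definition 2.3). Let $S(\delta)$ and $Q(\delta)$ be its space and query complexity for $(1+\delta)$-approximate search on a dataset $X$ under $d$. If $d\le D\le C\cdot d$ and $\varepsilon\in(0,1]$, then $\mathtt{Alg}$ yields a data structure such that:*

1. *its construction accesses only $d$;*
2. *its space is $S(\varepsilon/(12C))$;*
3. *a query makes $O(\log 2C)\cdot Q(\varepsilon/(12C))$ calls to each of $d$ and $D$;*
4. *the answer is a $(1+\varepsilon)$-approximate nearest neighbor under $D$.*

This contains Theorem 1.1 of [14]. For the two algorithms studied there, the explicit bounds are as follows, with $\lambda$ the doubling dimension and $\Delta$ the aspect ratio of $(X,d)$.

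| | Space (both proofs) | Calls to $D$ in [14] | Calls to $D$ here |
|---|---|---|---|
| DiskANN | $n(C/\varepsilon)^{O(\lambda)}\log\Delta$ | $(C/\varepsilon)^{O(\lambda)}\log^2(C\Delta)$ | $(C/\varepsilon)^{O(\lambda)}\log^2\Delta$ |
| Cover Tree | $O(n)$ | $C^{O(\lambda)}\log\Delta+(C/\varepsilon)^{O(\lambda)}$ | $2^{O(\lambda)}\log\Delta+(C/\varepsilon)^{O(\lambda)}$ |

The whole proof is in Section 3.1. It involves no graph, tree, net or packing argument. Its only input is the single-metric guarantee, which the theorem takes as given when it defines $S$ and $Q$.

For completeness, the appendices prove that guarantee from scratch for both algorithms. They also cover the one respect in which Theorems 3.4 and B.3 of [14] go beyond the summary theorem: those concern particular query procedures that never call $d$, whereas our reduction calls both metrics.

### 1.1 Related Work

**Search with a proxy metric** The closest work is [14], to which the framework and the theorem are due. Pradhan, Bhattacharya and Jaiswal [12] use the framework for clustering and distance estimation. They too transfer a structural property, such as well-separation, from $d$ to $D$. We know of no earlier black-box proof.

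**Search in general metrics** Our model, in which any query consistent with the triangle inequality may be asked, is the black-box model of Krauthgamer and Lee [9, 10]. Indyk and Xu [7] gave the worst-case analysis of DiskANN. Har-Peled, Raichel and Robson [6] have a short analysis in which one greedy step takes distance $R$ to at most $r+\varepsilon R/4$, where $r$ is the optimum. We use the same recurrence, but obtain it from a complete search in an arbitrary index built for a different metric. Refining a coarse answer is a standard strategy; see, for example, [5].

**Artificial queries** Describing a new point by its distances to the old ones goes back at least to Katětov [8]. Adding a coordinate is a familiar way to reduce other problems to nearest neighbor search, as for inner products in [1]. Finding extreme points as the nearest points to an outside point is classical in convex approximation [3]. What we add is that, under the maximum metric, the new coordinate can depend on the query without affecting the index.

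## 2 Preliminaries

**Problem formulation:** A universe carries two metrics $d$ and $D$ and contains a dataset $X$ of $n\ge2$ points. For a query $q$ in the universe, let $p^*\in X$ minimize $D(q,\cdot)$ and put $r=D(q,p^*)$. We must return $p\in X$ with $D(q,p)\le(1+\varepsilon)r$.

**Assumptions about metrics:** These are the same as in [14].

**Definition 2.1.** For $C\ge1$, the metric $d$ is a *$C$-approximation* of $D$ if all $x,y$ in the universe satisfy
$$d(x,y)\le D(x,y)\le C\cdot d(x,y).\tag{1}$$

**Definition 2.2.** Let $B(p,a)=\{x\in X: d(p,x)\le a\}$ for $p\in X$. The *doubling dimension* $\lambda$ is the least number such that every $B(p,2a)$ is covered by at most $2^\lambda$ such balls of radius $a$. The *aspect ratio* $\Delta$ is the diameter of $(X,d)$ divided by its least positive distance $d_{\min}$.

Note that $\lambda\ge1$. In asymptotic bounds, bases of powers and arguments of logarithms are taken to be at least $2$.

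**Definition 2.3** (Metric data structure). Place an isometric copy of $(X,d)$ in any metric space, and choose any point $z$ of that space. The function $g$ that sends $x\in X$ to its distance from $z$ is a *query function*.

A *metric data structure* with accuracy $\delta\in(0,1]$ consists of an index of size $S(\delta)$, computed from the distances $d$ on $X$, and a deterministic procedure $\mathrm{Search}$. Given the index and oracle access to any query function $g$, the procedure makes at most $Q(\delta)$ evaluations and returns $p\in X$ with $g(p)\le(1+\delta)\min_X g$.

This is the usual meaning of working in general metric spaces. DiskANN (with slow preprocessing, as in [14]) and Cover Tree are metric data structures with the standard bounds
$$
\begin{aligned}
\text{DiskANN:}\quad& S(\delta)=n(1/\delta)^{O(\lambda)}\log\Delta, && Q(\delta)=(1/\delta)^{O(\lambda)}\log^2\Delta,\\
\text{Cover Tree:}\quad& S(\delta)=O(n), && Q(\delta)=2^{O(\lambda)}\log\Delta+(1/\delta)^{O(\lambda)}.
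\end{aligned}\tag{2}
$$
These are the functions $S_{\mathtt{Alg}}$ and $Q_{\mathtt{Alg}}$ of [14]. The appendices verify them for all query functions.

## 3 Theoretical analysis

Imagine raising each data point $x$ to height $D(q,x)/C$, and measuring distance by the larger of the horizontal and vertical separations. By (1), the vertical separation of two data points never exceeds the horizontal one. The index built for $d$ is therefore also an index for the raised points.

The point we want is the lowest one. Seen from far enough below, it is also the nearest one, so the index can find it. The error is proportional to the depth from which we look, and each answer lets us look from closer.

### 3.1 The reduction

For $p\in X$, define
$$g_p(x)=\max\Big\{\,d(p,x),\ \ 2D(q,p)+\frac{D(q,x)}{C}\,\Big\}.$$
Build the standard index for $(X,d)$ with accuracy $\delta$, and answer $q$ as follows.

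> **Algorithm 1.**
> 1. Let $p_0=\mathrm{Search}(d(q,\cdot))$.
> 2. For $j=1,\dots,k$, let $p_j=\mathrm{Search}(g_{p_{j-1}})$.
> 3. Return $p_k$.

Values of $g_p$ are computed only when $\mathrm{Search}$ asks for them.

**The main theorem.** The first parameter choice below gives Theorem 1.1. The second needs only two searches.

**Theorem 3.1.** *Assume (1), let $\varepsilon\in(0,1]$, and take either*
$$\text{(a) }\ \delta=\frac{\varepsilon}{12C},\ \ k=1+\lceil\log_4C\rceil,\qquad\text{or}\qquad\text{(b) }\ \delta=\frac{\varepsilon}{6C^2},\ \ k=1.$$
*Then, for every metric data structure:*

1. *the index is built from $d$ alone and has size $S(\delta)$;*
2. *Algorithm 1 makes at most $k(Q(\delta)+1)$ calls to $D$ and $(k+1)Q(\delta)$ calls to $d$;*
3. *its output satisfies $D(q,p_k)\le(1+\varepsilon)r$.*

The proof rests on a lemma about a single round.

**Lemma 3.2.** *For every $p\in X$, the function $g_p$ is a query function, and $p'=\mathrm{Search}(g_p)$ satisfies*
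$$D(q,p')\le r+3C\delta\cdot D(q,p).$$

*Proof.* Let $R=D(q,p)$. Give $X\times\mathbb R$ the metric in which $(x,s)$ and $(y,t)$ are at distance $\max\{d(x,y),|s-t|\}$. The map $x\mapsto(x,D(q,x)/C)$ preserves distances, because
$$\frac{|D(q,x)-D(q,y)|}{C}\le\frac{D(x,y)}{C}\le d(x,y).$$
The distance from $(p,-2R)$ to the image of $x$ is $g_p(x)$, so $g_p$ is a query function.

Since $d(p,p^*)\le D(p,p^*)\le R+r\le2R$, we have $g_p(p^*)=2R+r/C\le3R$. Therefore
$$2R+\frac{D(q,p')}{C}\ \le\ g_p(p')\ \le\ (1+\delta)\,g_p(p^*)\ \le\ 2R+\frac rC+3\delta R.$$
Subtract $2R$ and multiply by $C$. ∎

*Proof of Theorem 3.1.* Item 1 holds because the index is the standard one. For item 2, the first search uses only $d$. Each later round computes $D(q,p_{j-1})$ once, and then calls each metric once per evaluation.

For item 3, let $R_j=D(q,p_j)$. By (1) and Lemma 3.2,
$$R_0\le C\,d(q,p_0)\le2C\,d(q,p^*)\le2Cr,\qquad R_j\le r+3C\delta R_{j-1}.$$
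Under (b), this gives $R_1\le r+\varepsilon r$. Under (a), it gives $R_j\le r+\varepsilon R_{j-1}/4$. Hence $R_{k-1}\le\frac43r+R_0/4^{k-1}\le4r$, and $R_k\le r+\varepsilon r$. ∎

### 3.2 DiskANN and Cover Tree

**Corollary 3.3.** *Assume (1). With an index built from $d$ alone, a $(1+\varepsilon)$-approximate nearest neighbor under $D$ can be found by:*

1. *DiskANN, with space $n(C/\varepsilon)^{O(\lambda)}\log\Delta$ and $(C/\varepsilon)^{O(\lambda)}\log^2\Delta$ calls to the two metrics;*
2. *Cover Tree, with space $O(n)$ and $2^{O(\lambda)}\log\Delta+(C/\varepsilon)^{O(\lambda)}$ calls to the two metrics.*

*Proof.* Substitute (2) into Theorem 3.1(b), and note that $(6C^2/\varepsilon)^{O(\lambda)}=(C/\varepsilon)^{O(\lambda)}$. ∎

These are the expressions (2) at $\delta=\varepsilon/C$, without the extra logarithms that [14] allows. The cover tree is the ordinary one, so it can be built before $C$ and $\varepsilon$ are known.

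**If (1) holds only on the dataset.** Lemma 3.2 applies (1) only to pairs in $X$. We may therefore start from any $p_0$ and use (a) with $k=1+\lceil\log_4(4C\Delta)\rceil$ rounds. Indeed, $R_0\le r+C\Delta d_{\min}$, so the recurrence gives $R_{k-1}\le\frac43r+d_{\min}/4$. Either $p_{k-1}=p^*$ or $d_{\min}\le R_{k-1}+r$. In both cases $R_{k-1}\le4r$, and the proof ends as before.

**Other data structures.** Cole and Gottlieb [4] give a structure of size $O(n)$ that uses only distance evaluations and answers $(1+\delta)$-approximate queries in time $2^{O(\lambda)}\log n+(1/\delta)^{O(\lambda)}$. With it, Theorem 3.1(b) needs $2^{O(\lambda)}\log n+(C/\varepsilon)^{O(\lambda)}$ calls to $D$, whatever the aspect ratio. The reduction does not apply to locality sensitive hashing, which needs the coordinates of the query, so it does not settle that question from [14].

## References

[1] Y. Bachrach et al. Speeding up the Xbox recommender system using a Euclidean transformation for inner-product spaces. *RecSys*, 2014.

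[2] A. Beygelzimer, S. Kakade, J. Langford. Cover trees for nearest neighbor. *ICML*, 2006.

[3] E. M. Bronshteyn, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.

[4] R. Cole, L.-A. Gottlieb. Searching dynamic point sets in spaces with bounded doubling dimension. *STOC*, 2006.

[5] S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.* 35, 2006.

[6] S. Har-Peled, B. Raichel, E. W. Robson. The road to the closest point is paved by good neighbors. *SOSA*, 2026; arXiv:2509.23966, version of December 2026.

[7] P. Indyk, H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations: guarantees and limitations. *NeurIPS*, 2023.

[8] M. Katětov. On universal metric spaces. *General Topology and its Relations to Modern Analysis and Algebra VI*, 1988.

[9] R. Krauthgamer, J. R. Lee. Navigating nets: simple algorithms for proximity search. *SODA*, 2004.

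[10] R. Krauthgamer, J. R. Lee. The black-box complexity of nearest-neighbor search. *Theoret. Comput. Sci.* 348, 2005.

[11] S. Lu, Y. Tao. Proximity graphs for similarity search: fast construction, lower bounds, and Euclidean separation. arXiv:2509.07732, 2025.

[12] P. Pradhan, A. Bhattacharya, R. Jaiswal. Clustering in a bi-metric framework. arXiv:2612.43001.

[13] S. Jayaram Subramanya, F. Devvrit, H. V. Simhadri, R. Krishnaswamy, R. Kadekodi. DiskANN: fast accurate billion-point nearest neighbor search on a single node. *NeurIPS*, 2019.

[14] H. Xu, S. Silwal, P. Indyk. A bi-metric framework for fast similarity search. arXiv:2406.02891, June 2024. Theorem numbers refer to this version. A later version appeared at *ICML* 2026.

## A Analysis of DiskANN

The appendices consider functions $f:X\to[0,\infty)$ that satisfy, for a parameter $T\ge1$,
$$|f(x)-f(y)|\le T\,d(x,y),\qquad d(x,y)\le f(x)+f(y).\tag{3}$$
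Every query function satisfies (3) with $T=1$, and this case gives (2). The function $D(q,\cdot)$ satisfies (3) with $T=C$. That case, which Section 3 does not use, gives Theorems 3.4 and B.3 of [14].

From now on, $p^*$ minimizes $f$, $r=f(p^*)$, and $\delta\in(0,1]$.

### A.1 Preliminaries for DiskANN

**Lemma A.1** (Packing). *Let $0<b\le a$. A subset of $B(p,a)$ whose points are more than $b$ apart has size at most $(4a/b)^\lambda$.*

*Proof.* Apply Definition 2.2 $\lceil\log_2(2a/b)\rceil$ times. This covers $B(p,a)$ by at most $(4a/b)^\lambda$ balls of radius at most $b/2$, each containing at most one of the points. ∎

Let $\alpha=6T/\delta$ and $L=\lfloor\log_2\Delta\rfloor+1$.

*Index.* For each $v\in X$, scan the other points $x$ by increasing distance from $v$. Add the edge $v\to x$ unless an earlier out-neighbor $u$ *rejects* $x$, meaning that $\alpha\,d(u,x)\le d(v,x)$.

*Search.* Start at any $v_0$. For $j=1,\dots,L$, let $v_j$ minimize $f$ among $v_{j-1}$ and its out-neighbors. Return $v_L$.

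### A.2 The main theorem

**Theorem A.2.** *Every out-degree is at most $(8\alpha)^\lambda L$. Under (3), the search makes at most $1+(8\alpha)^\lambda L^2$ evaluations, and $f(v_L)\le(1+\delta)r$.*

The degree bound is from [7]. The halving argument is a form of the log-drop property of [11].

*Proof.* The out-neighbors of $v$ at distance in $[a,2a)$ are more than $a/\alpha$ apart, so there are at most $(8\alpha)^\lambda$ of them. All positive distances lie in $L$ such intervals. This gives both counts.

Among $v_{j-1}$ and its out-neighbors is either $p^*$ or a point that rejected $p^*$. By (3),
$$f(v_j)-r\le\frac T\alpha\,d(v_{j-1},p^*)=\frac\delta6\,d(v_{j-1},p^*).$$
Suppose that $f(v_L)>(1+\delta)r$. As $f$ never increases along the walk, $f(v_j)-r>\delta r$ for all $j$. Then
$$d(v_j,p^*)\le(f(v_j)-r)+2r\le\frac3\delta\,(f(v_j)-r)\le\frac12\,d(v_{j-1},p^*).$$
Since $2^L>\Delta$, we get $d(v_L,p^*)<d_{\min}$. So $v_L=p^*$, a contradiction. ∎

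**Two conventions.** Theorem 3.4 of [14] leaves two details implicit. Both are necessary even when $C=1$.

First, it writes $\alpha=C/\varepsilon$ with no constant factor. Greedy search can stall at a ratio arbitrarily close to $(\alpha+1)/(\alpha-1)$ [7, Theorem 3.6], which exceeds $1+1/\alpha$.

Second, its proof counts the steps until a good vertex is reached, so the search needs a stopping rule, as in [6, 11]. Ours is the budget $L$. To see what happens without one, take a path $b_1,\dots,b_{m+1}$ and attach a leaf $t_j$ to $b_j$ for $j\le m$, with all edges of unit length. Here $\lambda=O(1)$ and $\Delta=m+1$. Let $\alpha>3$, and scan path vertices first in ties.

In the scan from $t_i$, for $j>i$, the point $b_{j+1}$ ties with $t_j$, and every point scanned before $b_{j+1}$ is equidistant from the two. If $j-i\ge2\alpha$, then $t_j$ is rejected, either by $b_{j+1}$ or by the point that rejected $b_{j+1}$. The edge $t_i\to t_{i+1}$ is always present. Add a query at distance $m+1$ from every $b_j$ and $m+1-j/m$ from $t_j$, which respects the triangle inequality. Greedy search from $t_1$ then improves until it reaches $t_m$, taking at least $(m-1)/(2\alpha)=\Omega(n/\alpha)$ steps.

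## B Analysis of Cover Tree

### B.1 Preliminaries for Cover Tree

We use the tree and search of [2], with the parameter $T$ introduced in [14]. Scale $d$ and $f$ so that $d_{\min}=2$, and let $t=\lceil\log_2(2T\Delta)\rceil$.

*Index.* Let $N_0=X$. For $1\le i\le t$, let $N_i$ be a maximal subset of $N_{i-1}$ whose points are more than $2^i/T$ apart. Then $|N_t|=1$. Each $x\in N_{i-1}$ gets a parent in $N_i$ within distance $2^i/T$, namely itself if $x\in N_i$. Only the $n-1$ links between distinct points are stored, with their levels, so the space is $O(n)$.

*Search.* Start at level $t$ with $P_t=N_t$. At level $i$, compute $m_i=\min_{P_i}f$. If $i=0$ or $m_i\ge2^{i+1}(1+1/\delta)$, return a minimizer. Otherwise, let $P_{i-1}$ consist of the children of all $x\in P_i$ with $f(x)\le m_i+2^{i+1}$, and descend.

### B.2 The main theorem

**Theorem B.1.** *Under (3), the search returns $p$ with $f(p)\le(1+\delta)r$. Its number of evaluations is at most*
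$$1+t(80T)^\lambda+2(128T/\delta)^\lambda=T^{O(\lambda)}\log\Delta+(T/\delta)^{O(\lambda)}.$$

The argument follows [2, 9, 14], with the count written as a single geometric sum.

*Proof.* Let $a_i$ be the ancestor of $p^*$ in $N_i$. Summing the link lengths gives $d(a_i,p^*)<2^{i+1}/T$. So $f(a_i)<r+2^{i+1}\le m_i+2^{i+1}$, and the search never discards $a_i$. At every level it reaches, therefore, $a_i\in P_i$ and
$$m_i<r+2^{i+1}.\tag{4}$$

Let the search stop at level $j$. If $j=0$, it has seen $a_0=p^*$. Otherwise, the stopping condition and (4) give $2^{i+1}<\delta r$ for $i=j$, and so $m_j<(1+\delta)r$.

For the count we may assume $j<t$. Let $j\le i<t$ and $x\in P_i$. The parent of $x$ was kept, so by (3) and (4),
$$f(x)\le m_{i+1}+2^{i+2}+2^{i+1}<r+10\cdot2^i.$$
Hence $P_i\subseteq B(p^*,2r+10\cdot2^i)$. Its points are more than $2^i/T$ apart, so Lemma A.1 gives
$$|P_i|\le(40T+8Tr/2^i)^\lambda\le(80T)^\lambda+(16Tr/2^i)^\lambda.$$
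The search did not stop at level $j+1$, so $r\le m_{j+1}<8\cdot2^j/\delta$. The last term is thus at most $(128T/\delta)^\lambda$ at $i=j$, and it at least halves each time $i$ increases. Summing over $i$ and adding $|P_t|=1$ gives the bound. ∎
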